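# Limits on the compensation of axonal delay in a multi-layered network

Claude

*Autonomous unpublished manuscript*

**Keywords:** neural network, axonal propagation delay, temporal resolution, synfire chain, conduction velocity

## Abstract

Davey, Grayden and Burkitt showed that distance-dependent axonal delay between parallel layers of neurons acts as a low-pass filter. We determine how far a network can compensate for this filter, working in the continuum limit with Gaussian connectivity and identical layers.

First, let each neuron fire at most once, when its summed exponential postsynaptic potentials (PSPs) reach a fraction $\theta\le 1/2$ of their largest possible value. We find, to within absolute constant factors, the shortest PSP with which a spike volley can cross arbitrarily many layers. The optimum is over all bounded weights and all input patterns, and it is found for every inter-laminar delay $\tau_l$ and radial delay $\tau_r$. Patterned firing improves on simultaneous firing by a factor of order $\log(1/\theta)$ when $\tau_l\ge\tau_r$, and of order $1/\theta$ when $\tau_l\le\theta\tau_r$. When neurons may also have individual latencies, we obtain the exact constant as $\theta\to0$.

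Second, let each axon in the linear network with unit weights have its own conduction velocity, within a twofold range. For widely spaced layers, and at frequencies for which delay is effectively quadratic in radial distance, the best root-mean-square gain at a prescribed frequency $\omega$ falls as $\omega^{-2/3+o(1)}$, in place of $\omega^{-1}$.

## 1 Introduction

Spikes that leave a sheet of neurons together reach a common target at different times, because their paths differ in length. Davey et al. (2018) introduced this effect into the layered network of Linsker (1986). They calculated the resulting low-pass filter and found that its cut-off falls as radial delay grows relative to inter-laminar delay. They concluded that delay limits temporal resolution, and proposed that the PSP time constant should match this limit.

Their filter is the response to inputs that act in phase, through equal weights and at one conduction velocity. A network could depart from each of these conditions. Synfire chains carry synchronous volleys (Abeles, 1991), but Bienenstock (1995) and Izhikevich (2006) pointed out that staggered firing can offset unequal delays. Izhikevich and Hoppensteadt (2009) explored this idea with delays proportional to distance, and Bi and Sun (2026) used it to relate the dispersion of random delays to sequence selectivity. Conduction velocity can also offset path length (Stanford, 1987; Salami et al., 2003), and it is adjustable through myelination (Fields, 2015).

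For a single target these mechanisms can compensate perfectly. In a layer, however, each neuron has one firing time and one axon with which to serve a two-dimensional set of targets. To our knowledge, the best compensation possible under this constraint has not been determined.

In this paper we give lower bounds with matching constructions. For volleys with at most one spike per neuron, Result 1 gives the order of the shortest usable PSP in every geometry. Result 2 gives its exact low-threshold asymptotics when latencies are allowed. At fixed radial delay and low threshold, resolution is worst when the two delays are comparable, and it improves again as the layers approach each other. The latter improvement does not occur for simultaneous firing. For widely spaced layers, and within an explicit frequency band, Result 3 shows that tuning each axon's velocity to the input frequency improves the roll-off exponent from $1$ to $2/3$, and no further.

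Several of our tools come from elsewhere. The attenuation estimate of Section 3.1 is a form of the dispersive estimate for the Klein–Gordon equation (Ginibre and Velo, 1985). Counting near-coincidences by oscillatory integrals is a standard device (Carbery et al., 1999), and the logarithmic density of values near a saddle is that of Van Hove (1953). The upper bound in Result 3 rests on the Schrödinger maximal theorem of Du et al. (2017). Its lower bound adapts the example that Lucà and Rogers (2019) gave for a theorem of Bourgain (2016).

## 2 Methods

### 2.1 Network geometry

Layers $n=0,1,2,\dots$ are parallel copies of $\mathbb R^2$, a distance $L>0$ apart. A neuron at $x$ connects to a neuron at $y=x+z$ in the next layer with the density and delay used by Davey et al. (2018),

$$A(z)=\frac{1}{\pi\sigma^2}e^{-|z|^2/\sigma^2},\qquad \Delta(z)=\frac{\sqrt{L^2+|z|^2}}{v}.\tag{1}$$

The inter-laminar and radial delays are $\tau_l=L/v$ and $\tau_r=\sigma/v$. We set $\rho=\tau_l/\tau_r$ and

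$$\alpha=\frac{\tau_l}{\sqrt{\tau_l^2+\tau_r^2}},\qquad \tau_0=\frac{\tau_l\tau_r^2}{\tau_l^2+\tau_r^2},\qquad \tau_*=\begin{cases}\tau_r^2/(2\tau_l),&\rho\ge1,\\ \tfrac12\tau_l\,e^{1-\rho^2},&\rho\le1.\end{cases}\tag{2}$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. All sets and functions are taken to be measurable.

### 2.2 Neuron models

#### 2.2.1 Linear rate model

Let all weights equal one, and modulate the presynaptic rates by $u(x)e^{i\omega t}$. Omitting the common transfer function of the PSP, the postsynaptic modulation is

$$(F_\omega u)(y)=\int A(y-x)\,e^{-i\omega q(x)\Delta(y-x)}\,u(x)\,dx.\tag{3}$$

Here all branches of the axon from $x$ conduct at velocity $v/q(x)$. We take $q\equiv1$ except in Section 3.5 and Appendix E. For $q\equiv1$ and $u\equiv1$, Eq. (3) is the filter $D(\omega)$ of Davey et al. (2018).

#### 2.2.2 Network incorporating a firing threshold

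To follow a volley, we apply a threshold to the linear response and allow each neuron one spike, as in Golomb and Ermentrout (1999). The PSP is $\epsilon(t)=e^{-t/\tau}$ for $t\ge0$, and zero for $t<0$. If the neurons $x\in S_n$ fire at times $t_n(x)$, the potential in the next layer is

$$V_{n+1}(y,t)=\int_{S_n}w_n(x,y)\,A(y-x)\,\epsilon\big(t-t_n(x)-\Delta(y-x)\big)\,dx,\qquad |w_n|\le1.\tag{4}$$

Perfectly coincident input through maximal weights would give a peak of one. The set $S_{n+1}$ consists of the neurons whose potential reaches $\theta$, and $t_{n+1}(y)$ is the first time at which it does so.

A volley *propagates* if every $S_n$ is non-empty. Let $\tau_{\min}(\theta)$ be the infimum of those $\tau$ for which some weights and some input $(S_0,t_0)$ give a propagating volley. Define $\tau^{\rm lat}_{\min}(\theta)$ in the same way, but allow each neuron an arbitrary non-negative latency between reaching threshold and firing. Then $\tau^{\rm lat}_{\min}\le\tau_{\min}$.

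### 2.3 Response without compensation

When a whole layer fires at time zero, arrival times have density

$$p(t)=\frac{2t}{\tau_r^2}\exp\Big(-\frac{t^2-\tau_l^2}{\tau_r^2}\Big),\qquad t\ge\tau_l .$$

Its maximum occurs at $t=\max(\tau_l,\tau_r/\sqrt2)$ and is at most $2\alpha/\tau_0$. Since $V\le\tau\max p$, a simultaneous volley can excite the next layer only if

$$\tau\ge\frac{\theta\tau_0}{2\alpha}.\tag{5}$$

For $\rho\ge1$ we have $p(\tau_l)=1/\tau_*$. Two integrations by parts then give $|D(\omega)|=(\omega\tau_*)^{-1}+O((\omega\tau_*)^{-2})$ for $\omega\tau_*\ge 1$.

## 3 Results

We first bound the response to an arbitrary spatial pattern at one frequency. Integrating over frequency gives a condition under which every volley dies out. We then construct volleys that meet this condition, and finally allow conduction velocity to vary.

### 3.1 Attenuation of arbitrary input patterns

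For $q\equiv1$, $F_\omega$ is a convolution. Its norm on $L^2(\mathbb R^2)$ is

$$M(\omega)=\sup_{\xi\in\mathbb R^2}\Big|\int A(z)e^{-i\omega\Delta(z)-i\xi\cdot z}\,dz\Big|.$$

Appendix A shows that, uniformly in the geometry,

$$M(\omega)\le C\min\Big\{\Big(\frac{\alpha}{|\omega|\tau_0}\Big)^{1/2},\ \frac1{|\omega|\tau_0}\Big\},\tag{6}$$

and that, for fixed $\tau_l$ and $\tau_r$,

$$\limsup_{|\omega|\to\infty}|\omega|M(\omega)\le\frac1{\tau_*}.\tag{7}$$

### 3.2 Extinction of volleys

Define

$$\Gamma(\tau)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\tau\,M(\omega)}{\sqrt{1+\omega^2\tau^2}}\,d\omega .$$

We show that, whatever the weights, input and latencies,

$$\text{a volley can propagate only if }\ \theta\le\Gamma(\tau).\tag{8}$$

For a non-negative $u\in L^1\cap L^2$ and any real function $T$, put

$$W_u(y,t)=\int A(y-x)\,u(x)\,\epsilon\big(t-T(x)-\Delta(y-x)\big)\,dx .$$

Its Fourier transform in $t$ is $\tau(1+i\omega\tau)^{-1}F_\omega(ue^{-i\omega T})(y)$. Since $W_u$ is right-continuous in $t$, its supremum is at most $(2\pi)^{-1}$ times the $L^1$ norm of this transform. The factor $e^{-i\omega T}$ does not change $\|u\|_2$, so Minkowski's inequality gives

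$$\big\|\sup_tW_u(\cdot,t)\big\|_2\le\Gamma(\tau)\|u\|_2 .\tag{9}$$

The active sets may have infinite area, so we localise. Fix $x_0$ and let $\psi(x)=e^{-\beta|x-x_0|}$, $u_n=\psi\mathbf 1_{S_n}$ and $T=t_n$. Put $A_\beta(z)=A(z)(e^{\beta|z|}-1)$. From $w_n\le1$, $0\le\epsilon\le1$ and $\psi(y)\le\psi(x)e^{\beta|y-x|}$ we obtain

$$\theta u_{n+1}\le\sup_tW_{u_n}+A_\beta*u_n .$$

Suppose that $\Gamma<\theta$. Choose $\beta>0$ so small that $\zeta=(\Gamma+\|A_\beta\|_1)/\theta<1$. Then $\|u_n\|_2\le\zeta^n\|\psi\|_2$, and

$$V_{n+1}(x_0,t)\le\|Ae^{\beta|\cdot|}\|_2\,\zeta^n\,\|\psi\|_2 .$$

This bound is independent of $x_0$ and $t$, and it is below $\theta$ for large $n$. Thus $S_{n+1}$ is empty, which proves Eq. (8).

### 3.3 Shortest postsynaptic potential

**Result 1.** *For all $\tau_l,\tau_r>0$ and $0<\theta\le1/2$,*

$$c\,\frac{\theta\tau_0}{\log(1+\alpha/\theta)}\ \le\ \tau_{\min}^{\rm lat}(\theta)\ \le\ \tau_{\min}(\theta)\ \le\ C\,\frac{\theta\tau_0}{\log(1+\alpha/\theta)}.\tag{10}$$

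*The upper bound is achieved with weights in $[0,1]$, no latencies, and every neuron firing.*

**Lower bound.** Put $\kappa=\alpha\tau_0$, $\delta=\tau/\kappa$ and $\Theta=\theta/\alpha$. Substituting $s=|\omega|\kappa$ in Eqs. (6) and (8) gives

$$\Theta\le C\int_0^\infty\frac{\delta\min(s^{-1/2},s^{-1})}{1+\delta s}\,ds\le C\min\big\{\delta^{1/2},\ \delta\log(2+1/\delta)\big\}.$$

The first bound gives $\delta\ge c\Theta^2$. This suffices for $\Theta\ge1$, where $\Theta/\log(1+1/\Theta)\le2\Theta^2$. For $\Theta<1$ it implies $\log(2+1/\delta)\le C\log(1+1/\Theta)$. The second bound then gives $\delta\ge c\Theta/\log(1+1/\Theta)$, as required.

**Upper bound at low threshold.** Appendix C constructs a propagating volley whenever $\delta$ is below an absolute constant and $\Theta\le c\,\delta\log(1/\delta)$. Taking $\delta=C\Theta/\log(1/\Theta)$ proves the upper bound for $\Theta\le\Theta_0$, where $\Theta_0>0$ is absolute.

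**Upper bound for $\Theta>\Theta_0$.** Use unit weights, and let the whole input layer fire at times that are linear in position. By translation invariance, if one neuron of the next layer fires, then that layer repeats the pattern. It is enough for inputs of total mass $4\theta/3$ to arrive within a time $\tau/4$, because $e^{-1/4}>3/4$.

With simultaneous firing, the inputs with $|z|^2\le3\theta\sigma^2$ have mass $1-e^{-3\theta}\ge4\theta/3$. They arrive within a time

$$\sqrt{\tau_l^2+3\theta\tau_r^2}-\tau_l\le\min\Big\{\frac{3\theta\tau_r^2}{2\tau_l},\ \tau_r\sqrt{3\theta}\Big\}.\tag{11}$$

For $\rho\ge1$ this is at most $3\theta\tau_0$. That suffices, since the logarithm in Eq. (10) is at most $\log(1+1/\Theta_0)$.

For $\rho<1$ we have $\theta\tau_0/\log(1+\alpha/\theta)\ge\theta^2\tau_r/\sqrt2$, so a window of length $C\theta^2\tau_r$ suffices. Eq. (11) supplies one if $\theta\ge1/400$. Otherwise take $t_0(x)=x_2/v$, a wave that sweeps the layer at the conduction velocity. The inputs with $|z_1|\le400\theta\sigma$ and $\sigma\le z_2\le2\sigma$ have mass at least $800\theta e^{-5}/\pi>4\theta/3$. They arrive later than $y_2/v$ by

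$$\frac{L^2+z_1^2}{v\big(\sqrt{L^2+|z|^2}+z_2\big)}\le\frac{\tau_r}2\big(\rho^2+(400\theta)^2\big).$$

This is at most $C\theta^2\tau_r$, because $\rho\le\sqrt2\alpha\le\sqrt2\,\theta/\Theta_0$. ∎

Up to constant factors, Eqs. (5) and (10) compare as follows.

| Geometry | Simultaneous firing needs | Optimal firing needs |
|---|---|---|
| $\tau_l\ge\tau_r$ | $\theta\tau_r^2/\tau_l$ | $\theta\tau_r^2/(\tau_l\log(1/\theta))$ |
| $\theta\tau_r\le\tau_l\le\tau_r$ | $\theta\tau_r$ | $\theta\tau_l/\log(1+\tau_l/(\theta\tau_r))$ |
| $\tau_l\le\theta\tau_r$ | $\theta\tau_r$ | $\theta^2\tau_r$ |

The middle column is also sufficient for simultaneous firing. For $\rho\ge1$ this follows from Eq. (11), and for $\rho\le1$ it follows because $p\ge c/\tau_r$ on an interval of mass at least $2/3$.

### 3.4 Network incorporating individual latencies

**Result 2.** *For fixed $\tau_l,\tau_r>0$, as $\theta\to0$,*

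$$\tau_{\min}^{\rm lat}(\theta)=(\pi+o(1))\,\frac{\theta\,\tau_*}{\log(1/\theta)}.\tag{12}$$

Eq. (7), together with $M\le1$, gives

$$\Gamma(\tau)\le(1+o(1))\,\frac{\tau}{\pi\tau_*}\log\frac{\tau_*}{\tau}\qquad(\tau\to0).$$

By Eq. (8), no larger threshold permits propagation. Conversely, fix $\eta>0$. For all sufficiently small $\tau$, Appendix D constructs a propagating volley whenever $\theta\le(1-\eta)(\tau/\pi\tau_*)\log(\tau_*/\tau)$. Solving these two relations for $\tau$ gives Eq. (12). ∎

At fixed $\tau_r$, the constant $\tau_*$ is largest at $\tau_l=\tau_r/\sqrt2$. It tends to zero for both very distant and very close layers. At fixed $\tau_l$, it never exceeds $e\tau_l/2$, however wide the connectivity.

### 3.5 Network incorporating tuned conduction velocities

Now allow any velocity map $q:\mathbb R^2\to[1,2]$ in Eq. (3). The best root-mean-square response to full-field flicker at frequency $\omega$ is

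$$G(\omega)=\sup_q\ \limsup_{N\to\infty}\Big(\frac1{4N^2}\int_{[-N,N]^2}|F_\omega1|^2\,dy\Big)^{1/2}.$$

Let $\rho\ge1$, and let $\lambda=\omega\tau_*$ be frequency in units of the uncompensated cut-off. We work in the band $\lambda\le\rho^2$, where the non-quadratic part of $\Delta$ contributes a bounded phase across one connection radius.

**Result 3.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that for $1\le\lambda\le\rho^2$ and every $q:\mathbb R^2\to[1,2]$,*

$$\|F_\omega\|_{L^2\to L^2}\le C_\eta\lambda^{-2/3+\eta}.\tag{13}$$

*There is also an absolute constant $\lambda_0$ such that, for $\lambda_0\le\lambda\le\rho^2$,*

$$c\,\lambda^{-2/3}\le G(\omega)\le C_\eta\lambda^{-2/3+\eta}.\tag{14}$$

The derivation is in Appendix E. The constants do not depend on $\rho$, so the exponent is determined exactly as the layers are moved apart. At uniform velocity, Eq. (6) limits the gain to $C/\lambda$ for every pattern of input phases. Tuning velocities therefore achieves more than tuning latencies can. The map constructed in Appendix E lets a proportion $c\lambda^{-4/3}$ of the neurons follow the flicker with gain at least $c$.

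Eq. (13) also constrains volleys when all the mechanisms are combined.

**Result 4.** *Let $\rho\ge1$ and $0<\eta<2/3$. Allow arbitrary weights $|w_n|\le1$, arbitrary latencies, and a velocity map $q_n:\mathbb R^2\to[1,2]$ in each layer. If a volley propagates, then*

$$\theta\le C_\eta\max\{\tau/\tau_*,\ \rho^{-2}\}^{2/3-\eta}.$$

To see this, put $\tau'=\max(\tau,\tau_*/\rho^2)$. Let $K$ be a sufficiently large multiple of the convolution of $e^{-|t|}$ with $t^{-2}\sin^2(t/2)$. Then $K(t)\ge e^{-|t|}$, and $\hat K$ is bounded and supported in $[-1,1]$.

Replace $\epsilon(t)$ by its majorant $K(t/\tau')$ in the derivation of Eq. (9). Only frequencies with $|\omega|\tau_*\le\rho^2$ now occur. Eq. (13), and $\|F_\omega\|\le1$ for $|\omega|\tau_*\le1$, give Eq. (9) with $\Gamma$ replaced by

$$C_\eta\tau'\int_0^{1/\tau'}(\omega\tau_*)^{-2/3+\eta}d\omega\le C'_\eta(\tau'/\tau_*)^{2/3-\eta}.$$

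The rest of Section 3.2 is unchanged. ∎

## 4 Discussion

Davey et al. (2018) inferred a limit on temporal resolution from a network without compensation. For volleys in widely spaced layers at uniform velocity, Result 1 shows that this limit is robust. No choice of bounded weights, firing pattern or latencies improves it by more than a logarithmic factor, and that factor can be achieved. For closely spaced layers the limit can be improved by a factor of order $1/\theta$, using only a travelling wave and equal weights. A match between PSP and delay time constants therefore depends on how the presynaptic layer fires, as well as on its anatomy.

The lower bound extends to short bursts. If each neuron that reaches threshold emits at most $k$ spikes, the input splits into $k$ volleys and Eq. (8) becomes $\theta\le k\Gamma(\tau)$.

The constructions establish sharpness in the continuum model. Those that gain the logarithm use fine spatial structure, and their constants have not been optimised. We have not shown that they are stable to noise or that a plasticity rule would find them. The velocity map in Result 3 depends on the frequency, and it assigns one velocity to all branches of an axon. We do not know whether the exponent in Result 4 is sharp, or whether Eq. (14) persists for $\lambda>\rho^2$.

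## Appendix

### A Derivation of the attenuation bounds

We may assume $\omega>0$. Write $k=\omega/v$, $r=\sqrt{L^2+|z|^2}$, $r_0=\sqrt{L^2+\sigma^2}$ and $\mu=\sigma/r_0$, so that $\alpha^2+\mu^2=1$.

**First bound in Eq. (6).** Van der Corput's lemma states that if $|\phi''|\ge h$ on an interval, then $|\int ae^{i\phi}|\le Ch^{-1/2}(\sup|a|+\int|a'|)$ there (Stein, 1993, Chapter VIII). On the region $|z_1|\le|z_2|$,

$$\partial_1^2r=\frac{L^2+z_2^2}{r^3}\ge2^{-3/2}(L^2+z_2^2)^{-1/2}.$$

Apply the lemma in $z_1$, and treat the complementary region symmetrically. This gives

$$M(\omega)\le Ck^{-1/2}\int(L^2+z_2^2)^{1/4}A(0,z_2)\,dz_2\le C\Big(\frac{r_0}{k\sigma^2}\Big)^{1/2}=C\Big(\frac\alpha{\omega\tau_0}\Big)^{1/2}.$$

**Second bound in Eq. (6).** For $\operatorname{Re}p>0$, the Sommerfeld–Weyl identity is

$$\int\frac{e^{-pr}}re^{-i\xi\cdot z}dz=2\pi\,\frac{e^{-L\sqrt{p^2+|\xi|^2}}}{\sqrt{p^2+|\xi|^2}},$$

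where the root has positive real part. For a function $\phi$ on $\mathbb R$, define a function of $z$ by

$$\mathcal P\phi=-\frac L{2\pi r}\,\frac{d}{dr}\Big(\frac{\phi(r)}r\Big).$$

Differentiating the identity in $L$ shows that $\mathcal Pe^{-pr}$ has Fourier transform $e^{-L\sqrt{p^2+|\xi|^2}}$, of modulus at most one. This bound extends to imaginary $p$ by convergence in $L^2$. Superposition then gives

$$\|\widehat{\mathcal P\phi}\|_\infty\le(2\pi)^{-1}\|\hat\phi\|_1\tag{15}$$

for Schwartz $\phi$. By density it holds for all $\phi\in H^1(\mathbb R)$, since $\mathcal P:H^1\to L^2$ is continuous and $\|\hat\phi\|_1\le C\|\phi\|_{H^1}$.

Put $\ell=\sigma^2/r_0\le r_0$ and $s=(r-L)/\ell$. Suppose that $a(r)$ is smooth and that $f=ra$ satisfies

$$|f^{(j)}(r)|\le K\ell^{-j}e^{-s}\qquad(j=0,1,2;\ r\ge L).\tag{16}$$

For $r\ge L$ define

$$\psi(r)=\frac{2\pi r}L\int_0^\infty f(r+t)e^{-ikt}dt,$$

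and extend $\psi$ evenly about $r=L$. Direct differentiation gives $\mathcal P(e^{-ikr}\psi)=ae^{-ikr}$. One integration by parts in $t$, with $r\le r_0(1+s)$, gives

$$|\psi|+\ell|\psi'|\le\frac{CKr_0}{kL}(1+s)e^{-s}\qquad(r\ge L).$$

By Cauchy–Schwarz, $\|\hat\psi\|_1\le C\ell^{-1/2}(\|\psi\|_2+\ell\|\psi'\|_2)$. Hence Eq. (15) yields

$$\|\widehat{ae^{-ikr}}\|_\infty\le\frac{CKr_0}{kL}.\tag{17}$$

For $a=A$ we have $f=\frac{r_0}{\pi\sigma^2}(\alpha+\mu^2s)e^{-2\alpha s-\mu^2s^2}$. Moreover $2\alpha s+\mu^2s^2\ge2(\alpha+\mu)s-1\ge2s-1$. So Eq. (16) holds with $K=Cr_0/\sigma^2$, and Eq. (17) becomes $M(\omega)\le C/(\omega\tau_0)$.

**Eq. (7).** Split $A=\chi A+(1-\chi)A$. Here $\chi=\chi_0(r-R)$, where $\chi_0$ is a fixed smooth function that decreases from one to zero on $[0,1]$. The second part satisfies Eq. (16) with $K\to0$ as $R\to\infty$. Its contribution to $\omega M(\omega)$ is therefore arbitrarily small.

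For the first part the phase is $\omega(\Delta(z)+b\cdot z)$, with $b=\xi/\omega$. If $|b|\ge2/v$, integration by parts gives $O(\omega^{-2})$ uniformly. On the compact set $|b|\le2/v$, the phase has at most one critical point, and it is non-degenerate. Stationary phase with parameters (Hörmander, 1990, Section 7.7) bounds the integral, uniformly in $b$, by

$$\frac{2\pi}\omega\max_z\frac{A(z)}{\sqrt{\det\Delta''(z)}}+O(\omega^{-2}).$$

Finally, $\det\Delta''=L^2/(v^2r^4)$, so

$$2\pi\max_z\frac{A}{\sqrt{\det\Delta''}}=\frac{2v}{L\sigma^2}\max_{t\ge0}(L^2+t)e^{-t/\sigma^2}=\frac1{\tau_*}.\tag{18}$$

### B Control of firing times

We say that a measure has *density at least $P$ on $J$* if it gives every Borel set $E\subset J$ mass at least $P|E|$. The *arrival measure* $\nu_y$ of a neuron is the image of $A(y-x)\,dx$ on $S_n$ under $x\mapsto t_n(x)+\Delta(y-x)$.

**Lemma 1.** *Suppose that $\nu_y$ has density at least $P$ on $J=[t-K\tau,t]$, and that $P\tau(1-e^{-K})\ge\theta$. Then weights in $[0,1]$ can be chosen so that $y$ first reaches threshold exactly at time $t$.*

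*Proof.* Define $P'\le P$ by $P'\tau(1-e^{-K})=\theta$. Give each input the weight $d(P'\mathbf 1_J\,dt)/d\nu_y$, evaluated at its arrival time. The weighted arrivals then have constant density $P'$ on $J$ and vanish elsewhere. The potential rises strictly from $0$ to $\theta$ across $J$. Taking the derivative as a limit of ratios over dyadic intervals makes the weights jointly measurable in $x$ and $y$. ∎

We will use the following fact twice. If a function on a segment has Lipschitz constant $\Lambda$ and its range contains $J$, then the image of length has density at least $1/\Lambda$ on $J$.

Let $Q(u)=(u_2^2-u_1^2)/2$.

**Lemma 2.** *Let $h>0$, $0\le\gamma\le1/10$ and $\phi\in C^1((0,b)^2)$. Suppose that, for all $u$ and all $t$ in an interval $J$,*

$$|\phi(u)-t-Q(u)|\le h+\gamma|u|^2/2,\qquad|\partial_2\phi(u)-u_2|\le\sqrt h+\gamma|u|.$$

*Then the image of area under $\phi$ has density at least $(1+6\gamma)^{-1}\log\big(b/(18\sqrt h)\big)$ on $J$. The same holds in the other three quadrants.*

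*Proof.* We may assume $b>18\sqrt h$. Fix $u_1\in[2\sqrt h,b/3]$, and put $U=(1+3\gamma)u_1+2\sqrt h<b$.

As $u_2\to0$, the upper bound on $\phi-t$ tends to $h-(1-\gamma)u_1^2/2<0$. At $u_2=U$ we have $\phi-t>0$, because $(1-\gamma)U^2>(1+\gamma)u_1^2+2h$. Between these points, $|\partial_2\phi|\le(1+6\gamma)(u_1+4\sqrt h)$.

The density on $J$ is therefore at least

$$\int_{2\sqrt h}^{b/3}\frac{du_1}{(1+6\gamma)(u_1+4\sqrt h)},$$

which gives the claim. The other quadrants follow by reflection. ∎

### C Propagation at low threshold without latencies

Arrivals accumulate logarithmically when arrival time has a saddle as a function of presynaptic position. A saddle requires a converging firing pattern, but the pattern it produces in the next layer is diverging. We therefore alternate between two spatial scales. While fine saddles drive one layer, sideways detours of graded length restore coarse convergence for the next.

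**Coordinates.** Take $z_0=(0,\sigma)$ and $B=\sigma\operatorname{diag}(\alpha,1)$. In the notation of Appendix A, at $z=z_0+Bu$,

$$(r/r_0)^2=(1+\mu^2u_2)^2+\alpha^2\mu^2|u|^2 .$$

Since $\kappa=r_0\alpha^2\mu^2/v$, it follows that

$$\Delta=\frac{r_0}v(1+\mu^2u_2)+\frac{\kappa|u|^2}{1+\mu^2u_2+r/r_0}.$$

The last denominator equals $2$ at $u=0$. It is smooth and at least one on the compact set $|u|\le1/2$, $0\le\mu\le1$. Thus, for a fixed vector $\beta$,

$$\Delta(z_0+Bu)=\Delta(z_0)+\beta\cdot u+\kappa\big(|u|^2/2+R(u)\big).\tag{19}$$

For $|u|\le1/2$ we have $|R|\le C|u|^3$, $|\nabla R|\le C|u|^2$ and $A(z_0+Bu)\det B\ge c\alpha$.

Relabel as $x$ the neuron of layer $n$ at position $nz_0+Bx$. Write its firing time as $n\Delta(z_0)+\beta\cdot x+\kappa T_n(x)$. In these reduced units, its spike reaches the neuron labelled $y$ at time

$$\phi_y(x)=T_n(x)+|y-x|^2/2+R(y-x).\tag{20}$$

We will choose the $T_n$ so that, for every $y$, the image under $\phi_y$ of area on $|x-y|\le1/2$ has density at least $c\log(1/\delta)$ on $[T_{n+1}(y)-\delta,T_{n+1}(y)]$. In physical units the arrival density is then at least $c\alpha\kappa^{-1}\log(1/\delta)$. Lemma 1, with $K=1$, gives propagation whenever $\Theta\le c\,\delta\log(1/\delta)$.

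**Firing pattern.** Let $\delta$ be small. Put $a=\delta^{1/3}$ and $s=a/m$, where $m$ is an odd integer within $2$ of $\delta^{-1/12}$.

Cut the plane into vertical strips of width $a$, and cut each strip into $m$ columns of width $s$. Write the offset of $x_1$ from the centre of its strip as $X=p+\xi$. Here $p$ is the offset of the centre of its column, and $|\xi|\le s/2$. Put

$$d=\sqrt{400a^2-4p^2}\in[19a,20a].$$

Let $\langle t\rangle\in[-s/2,s/2)$ denote $t$ reduced modulo $s$. Up to a constant in each layer, the firing times alternate between

$$T_{\rm odd}(x)=p^2+d\langle x_2\rangle-\xi^2,\qquad T_{\rm even}(x)=-p^2+d\langle x_2-d\rangle+\xi^2 .$$

All inputs used below have $|y-x|\le21a$. Hence $|R|\le C\delta$ and $|\nabla R|\le C\delta^{2/3}$.

**From odd to even layers.** Let $\eta_1$ be the offset of $y_1$ from the centre of its column. Write $y_2-d=js+\eta_2$, with $\eta_2=\langle y_2-d\rangle$. Use the inputs in the same column with $x_2=js+\xi_2$ and $|\xi_2|<s/2$. Expanding Eq. (20), and using $p^2+d^2/2=200a^2-p^2$, gives

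$$\phi_y(x)=T_{\rm even}(y)+200a^2+Q(\xi+\eta_1,\ \xi_2-\eta_2)+R(y-x).$$

The point $(\xi,\xi_2)=(-\eta_1,\eta_2)$ is a corner of an open square of side $s/2$ contained in this set of inputs. Apply Lemma 2 with $\gamma=0$ and $h=C\delta$. The density is at least $\log(cs/\sqrt\delta)\ge c\log(1/\delta)$, as required.

**From even to odd layers.** Let $Y$ be the offset of $y_1$ from the centre of its strip. Use inputs in the same strip, with coordinates $u=(X+Y,\ x_2-y_2)$. We have

$$T_{\rm even}(x)=-X^2+d\langle x_2-d\rangle+(2p\xi+2\xi^2),\qquad|2p\xi+2\xi^2|\le as .$$

Since $\delta=o(as)$, Eq. (20) becomes

$$\phi_y(x)-T_{\rm odd}(y)=Q(u)-g+d\langle x_2-d\rangle+E,\qquad|E|\le2as,$$

where $g=T_{\rm odd}(y)-Y^2$ satisfies $|g|\le11as$.

For at least one sign of $u_1$, the strip contains all $u_1$ of that sign with $10\sqrt{as}\le|u_1|\le a/4$. Fix such a value, which also fixes $d$.

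The set $\{u_2>0:|Q(u)-g|\le as\}$ is an interval. Its endpoints have squares $u_1^2+2g\pm2as$, which lie between $0.76u_1^2$ and $1.24u_1^2$. Its length is thus at least $1.5as/|u_1|$. It contains at least $1.5a/|u_1|-2\ge a/|u_1|$ complete teeth of the sawtooth $\langle x_2-d\rangle$.

On each tooth, $d\langle x_2-d\rangle$ sweeps through $[-9as,9as]$, while $|Q-g+E|\le3as$. So the range of $\phi_y-T_{\rm odd}(y)$ on the tooth contains $[-\delta,0]$. Also $|\partial_2\phi_y|\le d+u_2+|\nabla R|\le21a$, so each tooth contributes density at least $1/(21a)$.

Summing over teeth and integrating over $u_1$ gives density at least

$$\int_{10\sqrt{as}}^{a/4}\frac{du_1}{21u_1}=\frac1{21}\log\frac{\sqrt m}{40}\ge c\log(1/\delta).$$

This completes the construction.

### D Propagation with latencies

Measure time in units of $\tau_*$. Let $z_0$ attain the maximum in Eq. (18), and put $B=\Delta''(z_0)^{-1/2}$. Eqs. (19) and (20) then hold with $\kappa$ replaced by $1$ and with $R$ vanishing to third order at the origin. By Eq. (18), $A(z_0)\det B=1/(2\pi)$.

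Fix $0<\gamma\le1/20$ and $K>0$. Choose $a>0$ so that, for $|u|\le2a$,

$$\|R''(u)\|\le\gamma/4,\qquad A(z_0+Bu)\det B\ge(1-\gamma)/(2\pi).$$

In each layer, the neurons with labels $|x|\le a$ will fire at reduced times $T(x)=(1+\gamma)Q(x)-|x|^2/2$, up to a constant. All other neurons receive zero weights.

Let $H=\operatorname{diag}(-1,1)$ and $|y|\le a$. A critical point of $\phi_y$ solves

$$x=\frac{H\big(y+\nabla R(y-x)\big)}{1+\gamma}.$$

The right side is a contraction of the disc $|x|\le a$ into the disc of radius $a(1+\gamma/2)/(1+\gamma)$. Its fixed point $x_*$ depends continuously on $y$, and it lies at least $a\gamma/3$ from the boundary.

Since $\|\phi_y''-H\|\le2\gamma$, Lemma 2 applies in the four squares of side $a\gamma/5$ with corner $x_*$. We use $2\gamma$ in place of $\gamma$, and $h=K\tau$. On $[\phi_y(x_*)-K\tau,\phi_y(x_*)]$, the arrival density is therefore at least

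$$P=\frac{1-\gamma}{\pi(1+12\gamma)}\Big(\log\frac1\tau-O(1)\Big),$$

where the $O(1)$ term is independent of $y$ and $\tau$.

If $\theta\le P\tau(1-e^{-K})$, Lemma 1 makes $y$ reach threshold at time $\phi_y(x_*)$. Give it the latency $T(y)-\phi_y(x_*)+t_1$, with one constant $t_1$ large enough to make all latencies non-negative. The pattern then repeats in every layer. Taking $\gamma$ small and $K$ large proves the claim in Section 3.4.

### E Derivation of the response with tuned velocities

Take $\sigma=1$. Then

$$\omega\Delta(z)=2\lambda\rho^2+\lambda|z|^2+E(z),\qquad E(z)=-\frac\lambda{\rho^2}\,\frac{|z|^4}{\big(1+\sqrt{1+|z|^2/\rho^2}\big)^2}.$$

For $1\le\lambda\le\rho^2$ we have $|E|\le|z|^4/4$. The functions $a_q=Ae^{-iqE}$, for $1\le q\le2$, are bounded in the Schwartz space uniformly in these parameters. Define

$$P_qg(x)=\int a_q(y-x)\,e^{-iq\lambda|y-x|^2}g(y)\,dy,\qquad P^*g=\sup_{1\le q\le2}|P_qg|.$$

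The transpose of $F_\omega$ is

$$(F_\omega^{\mathsf T}g)(x)=e^{-2i\lambda\rho^2q(x)}P_{q(x)}g(x).\tag{21}$$

#### E.1 Upper bound

Let $U_t$ be the Fourier multiplier $e^{it|\xi|^2}$ on $\mathbb R^2$. Du et al. (2017, Theorem 1.2) proved that, for every $s>1/3$,

$$\Big\|\sup_{0<t\le1}|U_tf|\Big\|_{L^3(B(0,1))}\le C_s\|f\|_{H^s}.\tag{22}$$

By translation and Hölder's inequality, the same bound holds in $L^2(\Omega)$ for any unit square $\Omega$.

By Eq. (21), it is enough to bound $P^*$ on Schwartz functions. Let $\eta$ be small and put $\Lambda=\lambda^{1+\eta}$. Split $g=g_1+g_2$ smoothly in frequency, with $\hat g_1$ supported in $|\xi|\le2\Lambda$ and $\hat g_2$ in $|\xi|\ge\Lambda$.

The kernel of $P_q$ has $H^N$ norm at most $C_N\lambda^N$. Cauchy–Schwarz in frequency, with $N\ge1/\eta$, gives the pointwise bound

$$P^*g_2\le C_N(\lambda/\Lambda)^N\|g\|_2\le C_\eta\lambda^{-1}\|g\|_2 .$$

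Convolution with $e^{-iq\lambda|z|^2}$ equals $\frac\pi{iq\lambda}U_{1/(4q\lambda)}$. Writing $a_q$ as a Fourier integral therefore gives

$$P^*g_1\le\frac C\lambda\int(1+|\zeta|)^{-4}\sup_{0<t\le1}\big|U_t(e^{i\zeta\cdot y}g_1)\big|\,d\zeta .$$

Apply Eq. (22) with $s=1/3+\eta$, using $\|e^{i\zeta\cdot y}g_1\|_{H^s}\le C(\Lambda+|\zeta|)^s\|g\|_2$. We obtain

$$\|P^*g\|_{L^2(\Omega)}\le C_\eta\lambda^{-2/3+2\eta}\|g\|_2 .$$

If $g$ is supported in a unit square at distance $d$ from $\Omega$, the left side is also at most $Ce^{-d^2}\|g\|_2$. The smaller of these two coefficients, summed over a lattice of unit squares, is at most $C_\eta\lambda^{-2/3+3\eta}$. Schur's test now proves Eq. (13), after renaming $\eta$.

For the upper bound in Eq. (14), apply Eq. (13) to the indicator of $[-2N,2N]^2$. The remaining inputs contribute $o(1)$ uniformly on $[-N,N]^2$.

#### E.2 Lower bound

**Target neurons.** Let $\lambda$ be large, and put $N=\lfloor\lambda^{1/6}\rfloor$, $\gamma=1/100$ and $J=\lambda/(8\pi N^2)$. Define

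$$Y=\Big\{y:\ |y_1|\le\gamma\lambda^{-1/2},\ \ \big|y_2-\tfrac{n}{2N}\big|\le\gamma/\lambda\ \text{ for some }n\in\{1,\dots,N\}\Big\}.$$

Then $|Y|\ge c\lambda^{-4/3}$. Put $g(y)=\mathbf 1_Y(y)e^{-i\lambda y_1}$.

**Source neurons.** Let $\|t\|$ denote the distance from $t$ to the nearest integer. For each integer $j\in[J,2J]$, put $q_j=j/J$ and

$$I_j=\Big\{x_1:\Big|x_1-\frac1{2q_j}\Big|<\frac N{16J}\Big\},$$

$$Z_j=\big\{u\in\mathbb R/\mathbb Z:\ \|ju\|\le\gamma/N,\ \ \|mu\|>2\gamma/N\text{ for }m=1,\dots,N\big\},$$

$$X_j=I_j\times\{x_2\in[0,\tfrac12]:4Nx_2\in Z_j\}.$$

The sets $X_j$ are disjoint. If $|j-j'|>N$, then $I_j$ and $I_{j'}$ are disjoint. If $0<|j-j'|\le N$, then $Z_j$ and $Z_{j'}$ are disjoint, by the condition with $m=|j-j'|$.

The set $\{\|ju\|\le\gamma/N\}$ has measure $2\gamma/N$ and period $1/j$. Each set $\{\|mu\|\le2\gamma/N\}$ has measure $4\gamma/N$ and consists of arcs of length at least $4\gamma/N^2\ge1/j$. The intersection of the two therefore has measure at most $2(4\gamma/N)(2\gamma/N)$. Hence $|Z_j|\ge(2\gamma-16\gamma^2)/N\ge\gamma/N$, and

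$$\Big|\bigcup_jX_j\Big|\ge(J-1)\,\frac N{8J}\,\frac\gamma{2N}\ge\frac\gamma{32}.$$

**Phase alignment.** Let $x\in X_j$ and $y\in Y$, so that $|y-x|\le1$. Apart from the term $-q_j\lambda|x|^2$, which is independent of $y$, the phase of the integrand in $P_{q_j}g(x)$ is

$$-q_jE(y-x)\ -\ q_j\lambda y_1^2\ +\ \lambda(2q_jx_1-1)y_1\ +\ q_j\lambda(2x_2y_2-y_2^2).$$

The first three terms have modulus at most $1/2$, $2\gamma^2$ and $2\pi\gamma$, respectively. At $y_2=n/(2N)$ the last term equals $2\pi jn(4Nx_2)-2\pi jn^2$, which is within $2\pi\gamma$ of $2\pi\mathbb Z$. Moving $y_2$ by at most $\gamma/\lambda$ changes it by at most $4\gamma$.

The whole phase is thus within $1$ of $2\pi\mathbb Z$, and

$$|P_{q_j}g(x)|\ge\frac{\cos1}{\pi e}\,|Y| .$$

Let $\tilde g$ be the sum of the translates of $g$ by $5\mathbb Z^2$. The other translates contribute at most $\pi^{-1}|Y|\sum_{k\in\mathbb Z^2\setminus\{0\}}e^{-(5|k|-1)^2}$, which is less than half of this bound. Hence $|P_{q_j}\tilde g|\ge c|Y|$ on $X_j$.

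**Velocity map.** Put $q^0=q_j$ on $X_j+5\mathbb Z^2$, and $q^0=1$ elsewhere. For each $x$, choose $q(x)\in[1,2]$ within $\pi/(\lambda\rho^2)$ of $q^0(x)$ such that

$$e^{-2i\lambda\rho^2q(x)}P_{q^0(x)}\tilde g(x)\ge0 .$$

Taking the least such value makes $q$ measurable and periodic. Since $|\partial_qP_q\tilde g|\le C\lambda|Y|$ everywhere, Eq. (21) gives

$$\operatorname{Re}F_\omega^{\mathsf T}\tilde g(x)\ge|P_{q^0(x)}\tilde g(x)|-C|Y|/\rho^2 .$$

Integrate over one period and apply Fubini's theorem. Since $\rho^2\ge\lambda\ge\lambda_0$, a sufficiently large $\lambda_0$ gives

$$\int_Y|F_\omega1|\,dy\ \ge\ \operatorname{Re}\int_{[0,5]^2}F_\omega^{\mathsf T}\tilde g\,dx\ \ge\ c|Y| .$$

Cauchy–Schwarz now yields $G(\omega)\ge c|Y|^{1/2}\ge c\lambda^{-2/3}$. Since $|F_\omega1|\le1$, a fixed proportion of $Y$ has gain at least $c$, as stated in Section 3.5. ∎
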